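# When Links Shrink the Estimated Network: Least Squares and Testing in Large Dynamic Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether adding links to a dynamic network can make the estimated interaction matrix smaller. To answer this, we derive the exact bias and risk of least squares in a stable vector autoregression whose dimension $n$ is proportional to the sample length $T>n$. The transition matrix need not be sparse, symmetric or diagonalizable. The estimator is centered at the population autoregression of a filtered process, and the scalar filter solves a fixed-point equation.

The answer is yes. For $1<T/n<2$, the test that rejects "no network" when the estimated matrix has a large Frobenius norm has power tending to zero against sufficiently weak networks, at every level of persistence. The constant 2 is sharp. With persistent data the failure extends to arbitrarily large $T/n$ if at most half of the links are reciprocated, and the fraction one half is also sharp.

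## 1 Introduction

When the links among sectors, banks or regions are unobserved, a common way to find them is to regress each unit on the lagged outcomes of all units. The size of the estimated matrix is then read as a measure of how connected the system is. In applications the number of units is often comparable to the number of periods.

Vallarino (2026) proposes a moment estimator $\hat A$ of this kind. His simulations test $A=0$ by comparing $\|\hat A\|_F$ with Monte Carlo critical values, and his Table 3 has a curious feature. In the three designs with $T=4n$, the rejection rates are 0.62, 0.94 and 1.00. In the three with $T=2n$ they are 0.03, 0.04 and 0.02, each below the corresponding rate under the null. He attributes low power to estimation noise. However, noise alone does not explain why enlarging the system helps at one ratio and not at the other. We ask whether a true network can make the estimated network smaller, and exactly when.

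The answer requires the first-order behavior of least squares when $n/T$ does not vanish. For fixed $n$, the bias was computed by Yamamoto and Kunitomo (1984) and Nicholls and Pope (1988). Abadir et al. (1999) showed that it grows with dimension in nonstationary systems. Finite-sample bounds such as those of Simchowitz et al. (2018) give the order of the error but not its constant.

Exact risk formulas are available for regression with independent observations (Dobriban and Wager, 2018; Hastie et al., 2022). They have been extended to serially dependent designs with separable covariance and exogenous errors (Atanasov et al., 2024; Moniri and Hassani, 2024). A network autoregression is neither separable nor strictly exogenous.

The closest econometric work is Mikusheva and Sølvsten (2025). They show that many weakly exogenous regressors produce a bias of order one in a single equation with a limited form of feedback. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study cointegration tests in large autoregressions. To our knowledge, no existing result gives the limiting bias and risk for a general stable transition matrix.

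Our first contribution is such a result (Theorem 3.1). It shows that the eigenvalues of the transition matrix are the source of the bias. If their moments vanish, the textbook risk formula holds. Spectral dispersion, by contrast, creates spurious reverse links.

Our second contribution is a closed formula for the effect of a weak network on $\|\hat A\|_F$ (Theorem 4.1). The effect depends on the network only through its Frobenius norm and the spectral dispersion used by Vallarino (2026).

Our third contribution is to find sharp conditions under which this effect is negative (Theorems 5.1 and 5.2). Bai and Saranadasa (1996) showed that high dimension weakens Hotelling's test, but that test remains unbiased. Here the power tends to zero.

Several tools are borrowed. Frequency-domain methods for large time series appear in Liu et al. (2015) and Onatski and Wang (2018). The fixed-point equation has the form known for independent vectors with unequal covariances (Wagner et al., 2012). Leave-out analysis of regression follows El Karoui et al. (2013), and the reduction to Gaussian shocks follows Chatterjee (2006).

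Section 2 sets out the model. Section 3 derives the limit theory, Section 4 treats weak networks, and Section 5 studies the test. Section 6 concludes.

## 2 Dynamic Network Model

### 2.1 Setup

We observe $z_0,\dots,z_T\in\mathbb R^n$ from the stationary solution of

$$
z_{t+1}=Bz_t+\varepsilon_t,\qquad B=aI+A,\qquad a=1-\delta\in[0,1), \tag{2.1}
$$

where $\delta$ is known. This is the local representation on which the estimator of Vallarino (2026) is built, with Jacobian $D_f=I$. We take it as the data-generating process.

Put $X=[z_0,\dots,z_{T-1}]$ and $Y=[z_1,\dots,z_T]$. His sample moment conditions are solved exactly by

$$
\hat B=YX'(XX')^{-1},\qquad \hat A=\hat B-aI .
$$

Write $c=n/T$, $\tau(M)=n^{-1}\operatorname{tr}M$ and $\|M\|_n^2=n^{-1}\|M\|_F^2$. The operator norm is $\|M\|$. A sequence of matrices is called bounded if its operator norms are bounded.

### 2.2 Regularity conditions

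The following assumptions hold throughout, with constants independent of $n$.

**Assumption 2.1.** For some $K<\infty$ and $\gamma<1$, $\|B^k\|\le K\gamma^k$ for all $k\ge0$.

**Assumption 2.2.** The shocks are $\varepsilon_t=\Omega^{1/2}\xi_t$, where $K^{-1}I\preceq\Omega\preceq KI$. The entries $\xi_{it}$ are independent draws from a fixed sub-Gaussian law with mean zero, variance one and bounded density.

**Assumption 2.3.** As $n\to\infty$, $c$ stays in a compact subset of $(0,1)$.

Let $\int$ denote the average over $\zeta$ on the unit circle. The spectral density is

$$
S(\zeta)=(\zeta I-B)^{-1}\Omega(\bar\zeta I-B')^{-1}.
$$

It is uniformly Lipschitz, and $s_-I\preceq S\preceq s_+I$ for positive constants $s_\pm$. Moreover, $S(\bar\zeta)=\overline{S(\zeta)}$, and $\int\zeta^kS=B^k\Gamma_0$ for $k\ge0$, where $\Gamma_0=E z_tz_t'$.

### 2.3 Frequency weights

A *weight* is a positive continuous function on the circle with $w(\bar\zeta)=w(\zeta)$. For $\lambda\in[0,1]$ define

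$$
Q_\lambda(w)=\Big(\int wS+\lambda I\Big)^{-1},\qquad
\Phi_\lambda(w)(\zeta)=\frac1{1+c\,\tau\big(S(\zeta)Q_\lambda(w)\big)} .
$$

**Lemma 2.4.** *There is a unique weight with $w_\lambda=\Phi_\lambda(w_\lambda)$. It satisfies $(1-c)s_-/s_+\le w_\lambda\le1$ and $\int w_0=1-c$. Its derivatives in $\lambda$ are bounded uniformly in $n$. For every weight $w\ge\epsilon>0$,*

$$
\|\log w-\log w_\lambda\|_\infty\le C_\epsilon\|\log w-\log\Phi_\lambda(w)\|_\infty . \tag{2.2}
$$

*Proof.* The derivative of $\log w\mapsto\log\Phi_\lambda(w)$ is the positive operator

$$
f\mapsto c\,\Phi_\lambda\,\tau\Big(SQ_\lambda\Big(\int fwS\Big)Q_\lambda\Big).
$$

Its value at $f=1$ is at most $c\Phi_\lambda\tau(SQ_\lambda)=1-\Phi_\lambda$. On $\{w\ge\epsilon\}$, the function $\Phi_\lambda$ is bounded below uniformly in $n$ and $\lambda$. The map therefore has Lipschitz constant uniformly below one on that set, which gives uniqueness. For $\lambda>0$ it preserves $\{(1+s_+/\lambda)^{-1}\le w\le1\}$, which gives existence.

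Integrating $1-w_\lambda=cw_\lambda\tau(SQ_\lambda)$ yields

$$
\int(1-w_\lambda)=c\,(1-\lambda\tau(Q_\lambda)).
$$

Hence $\max w_\lambda\ge1-c$. Since $\max w_\lambda/\min w_\lambda\le s_+/s_-$, the lower bound follows, and the contraction property gives (2.2).

By (2.2), $w_\lambda$ is Lipschitz in $\lambda$, so it converges to a fixed point at $\lambda=0$. Implicit differentiation and the contraction bound control the derivatives. ∎

Write $w=w_0$ and $Q=Q_0(w)$. The derivative $\dot w=\partial_\lambda w_\lambda|_{\lambda=0}$ is the unique solution of the linear equation

$$
\dot w=c\,w^2\,\tau\Big[SQ\Big(I+\int\dot wS\Big)Q\Big]. \tag{2.3}
$$

Define

$$
\bar B=\Big(\int\zeta wS\Big)Q,\qquad
V=\int\dot w\;\tau\big[(\zeta I-\bar B)S(\zeta I-\bar B)^*\big]. \tag{2.4}
$$

Thus $\bar B$ is the first-order autoregression coefficient of a process with spectral density $wS$.

## 3 Least Squares in High Dimension

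### 3.1 Bias and risk

**Theorem 3.1 (Exact asymptotics).** *For every bounded sequence of deterministic real matrices $H$,*

$$
\|\hat B-H\|_n^2=\|\bar B-H\|_n^2+V+o_P(1). \tag{3.1}
$$

*In particular, $\tau(H'(\hat B-\bar B))=o_P(1)$. The bias is*

$$
\bar B-B=\Omega\sum_{k\ge1}\omega_k(B')^{k-1}Q,\qquad \omega_k=\int\zeta^kw . \tag{3.2}
$$

*Proof.* Formula (3.2) follows from $(\zeta I-B)S=\Omega\,\zeta(I-\zeta B')^{-1}$. The second assertion follows by comparing (3.1) at $H$ and at $0$. To prove (3.1), define

$$
\hat F(\lambda)=\min_M\Big\{\frac1{nT}\|Y-MX\|_F^2+\lambda\|M-H\|_n^2\Big\},
$$

$$
F(v,\lambda)=\min_M\Big\{\int v\,\tau\big[(\zeta I-M)S(\zeta I-M)^*\big]+\lambda\|M-H\|_n^2\Big\}, \tag{3.3}
$$

where $M$ is real and $v$ is a weight. Steps 1–4 show that, for fixed $\lambda>0$,

$$
\hat F(\lambda)=F(w_\lambda,\lambda)+o_P(1). \tag{3.4}
$$

Step 5 differentiates this relation at zero.

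*Step 1: a periodic process.* Let $z_t^\circ=\sum_{k\ge0}B^k\varepsilon_{(t-1-k)\bmod T}$, and define $X^\circ,Y^\circ,\hat F^\circ$ from this process. For $0\le t\le T$ we have $z_t-z_t^\circ=B^t(z_0-z_0^\circ)$. Hence

$$
\|X-X^\circ\|_F+\|Y-Y^\circ\|_F=O_P(\sqrt n).
$$

Each of the four data matrices is a series $\sum_kB^k\Omega^{1/2}\Xi_k$, where each $\Xi_k$ has independent sub-Gaussian entries. Each therefore has operator norm $O_P(\sqrt T)$. It follows that both ridge minimizers have norm $O_P(1)$. Inserting each minimizer into the other criterion gives $\hat F-\hat F^\circ=O_P(n^{-1/2})$.

*Step 2: Gaussian shocks.* Let $\Xi=[\xi_0,\dots,\xi_{T-1}]$. The matrices $X^\circ$ and $Y^\circ$ are linear in $\Xi$, with norms at most $C\|\Xi\|$. Their derivatives in one entry $\xi_{it}$ are geometrically convergent sums of rank-one matrices, so these derivatives have bounded nuclear norm.

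The minimum $\hat F^\circ$ is the normalized trace of a polynomial in $X^\circ/\sqrt T$, $Y^\circ/\sqrt T$, $H$, their transposes, and a resolvent of norm at most $1/\lambda$. Consequently,

$$
|\partial_{\xi_{it}}^k\hat F^\circ|\le C_\lambda\,n^{-1}T^{-k/2}\big(1+\|\Xi\|/\sqrt T\big)^{8},\qquad k=1,2,3.
$$

All moments of $\|\Xi\|/\sqrt T$ are bounded, also when some entries are Gaussian. Replace the $nT$ entries by standard normals one at a time. Taylor's formula shows that $E\hat F^\circ$ changes by $O(T^{-1/2})$ in total. The Efron–Stein inequality gives $\operatorname{Var}\hat F^\circ=O(1/n)$ under either law. We may therefore assume Gaussian shocks in Steps 3 and 4.

*Step 3: leaving out a frequency.* Put $\zeta_j=e^{2\pi ij/T}$ and $x_j=T^{-1}\sum_{t=0}^{T-1}\zeta_j^{-t}z_t^\circ$. Then $x_{-j}=\bar x_j$, and the vectors with $0\le j\le T/2$ are independent. For $0<j<T/2$, $x_j$ is circular complex Gaussian with covariance $S(\zeta_j)/T$. The at most two real frequencies contribute $O_P(1/n)$ to the averages below.

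Let $L(\zeta)=\zeta I-H$ and $L_j=L(\zeta_j)$, and define the real matrices

$$
\hat Q=\Big(\sum_jx_jx_j^*+\lambda I\Big)^{-1},\qquad \hat N=\sum_jL_jx_jx_j^*\,\hat Q .
$$

Parseval's identity gives $\hat F^\circ=n^{-1}\sum_jx_j^*L_j^*(L_j-\hat N)x_j$.

Let $\hat Q_j,\hat N_j$ be computed without the frequencies $\pm j$. Put

$$
\mathsf x=[x_j,x_{-j}],\qquad \mathsf y=[L_jx_j,L_{-j}x_{-j}],\qquad R_j=(I_2+\mathsf x^*\hat Q_j\mathsf x)^{-1}.
$$

The Woodbury formula gives

$$
\mathsf x^*\hat Q=R_j\mathsf x^*\hat Q_j,\qquad
\hat N-\hat N_j=(\mathsf y-\hat N_j\mathsf x)\mathsf x^*\hat Q,\qquad
\mathsf y-\hat N\mathsf x=(\mathsf y-\hat N_j\mathsf x)R_j. \tag{3.5}
$$

The matrices $\hat Q_j$ and $\hat N_j$ have norms $O_P(1)$ uniformly in $j$. They differ from $\hat Q$ and $\hat N$ by matrices of rank at most two.

If $M$ is independent of $x_j$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, with probability at least $1-n^{-3}$,

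$$
|x_j^*Mx_j-c\,\tau(S(\zeta_j)M)|+|x_j'Mx_j|\le C\|M\|\sqrt{\log n/n}.
$$

Hence, uniformly over the nonreal frequencies,

$$
R_j=\hat w(\zeta_j)I_2+o_P(1),\qquad \hat w=\frac1{1+c\,\tau(S\hat Q)} .
$$

Let $U(\zeta)$ be any deterministic matrix function that is uniformly bounded and Lipschitz. Applying (3.5) and the same inequality, and passing from Riemann sums to integrals, we obtain

$$
\tau\Big(\sum_jU(\zeta_j)x_jx_j^*\hat Q\Big)=\int\hat w\,\tau(US\hat Q)+o_P(1), \tag{3.6}
$$

$$
\hat F^\circ=\int\hat w\,\tau\big(L^*(L-\hat N)S\big)+o_P(1). \tag{3.7}
$$

*Step 4: the fixed point.* Resampling one frequency pair changes $\tau(S\hat Q)$ by $O(1/n)$. By the Efron–Stein inequality and Lipschitz continuity in $\zeta$,

$$
\|\hat w-w^\circ\|_\infty=o_P(1),\qquad w^\circ=\frac1{1+c\,\tau(S\,E\hat Q)} .
$$

Put $Q^\circ=Q_\lambda(w^\circ)$. For bounded deterministic $M$, take $U=MQ^\circ$ in (3.6). This gives

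$$
\tau\big(MQ^\circ(I-\lambda\hat Q)\big)=\tau\big(M(I-\lambda Q^\circ)\hat Q\big)+o_P(1),
$$

that is, $\tau(M\hat Q)=\tau(MQ^\circ)+o_P(1)$. Both traces are bounded, so the relation also holds in expectation.

Taking $M=S(\zeta_{(n)})$ for an arbitrary sequence $\zeta_{(n)}$ shows that $\|w^\circ-\Phi_\lambda(w^\circ)\|_\infty\to0$. By (2.2), $\|w^\circ-w_\lambda\|_\infty\to0$.

Now put $J=\int w_\lambda LS$ and take $U=J'L$ in (3.6). We get $\tau(J'\hat N)=\tau(JQ_\lambda(w_\lambda)J')+o_P(1)$. Thus (3.7) becomes

$$
\hat F^\circ=\int w_\lambda\,\tau(LSL^*)-\tau\big(JQ_\lambda(w_\lambda)J'\big)+o_P(1).
$$

The deterministic part is $F(w_\lambda,\lambda)$, which proves (3.4).

*Step 5: removing the penalty.* We return to the original shocks. If independent variables have densities bounded by $K_1$, any linear combination with unit coefficient norm has density bounded by $\sqrt2K_1$ (Rudelson and Vershynin, 2015, Theorem 1.2).

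For a unit vector $e$, the conditional density of $e'z_t$ given the past is therefore bounded. Hence $P(\|X'e\|\le2\epsilon\sqrt T)\le(C\epsilon)^T$. An $(\epsilon/K_2)$-net of the sphere gives

$$
P\big(\lambda_{\min}(XX')\le\epsilon^2T,\ \|X\|\le K_2\sqrt T\big)\le(3K_2/\epsilon)^n(C\epsilon)^T .
$$

By Assumption 2.3, this tends to zero for small $\epsilon$. Thus $\|(XX'/T)^{-1}\|=O_P(1)$, and so $\sup_{[0,1]}|\hat F''|=O_P(1)$.

By Lemma 2.4, $\lambda\mapsto F(w_\lambda,\lambda)$ also has a bounded second derivative. Compare the difference quotients between $\lambda$ and $2\lambda$ using (3.4), and then let $\lambda\downarrow0$. The values and first derivatives of the two functions at zero agree up to $o_P(1)$. By the envelope theorem, these derivatives are $\|\hat B-H\|_n^2$ and $\|\bar B-H\|_n^2+V$. ∎

### 3.2 The role of the spectrum

The eigenvalues of $B$ enter through

$$
\Pi(\zeta):=\tau\big(S(\zeta)\Gamma_0^{-1}\big)=1+\sum_{k\ge1}\tau(B^k)(\zeta^k+\zeta^{-k}).
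$$

Indeed, $\Phi_0$ maps the constant $1-c$ to $(1-c)/(1-c+c\Pi)$. Hence $w$ is constant exactly when all the moments $\tau(B^k)$ vanish.

**Proposition 3.2 (Vanishing spectral moments).** *If $\tau(B^k)\to0$ for every $k\ge1$, then $\|\bar B-B\|\to0$ and*

$$
V=\frac c{1-c}\,\tau(\Omega)\,\tau(\Gamma_0^{-1})+o(1).
$$

*Proof.* Here $\Pi\to1$ uniformly, so (2.2) gives $w=1-c+o(1)$ uniformly. It follows that $\bar B=B+o(1)$ and $V=\tau(\Omega)\int\dot w+o(1)$. Integrating (2.3) gives $\int\dot w=c\,\tau(\Gamma_0^{-1})+c\int\dot w\,\Pi+o(1)$, which proves the formula. ∎

When $\operatorname{tr}A=0$, the spectral dispersion of Vallarino (2026) is the mean of the squared eigenvalues:

$$
D(A)=\tau(A^2)=\frac1n\sum_{i,j}A_{ij}A_{ji}.
$$

**Proposition 3.3 (Spurious reverse links).** *Let $\delta=1$, $\Omega=\sigma^2I$, $\operatorname{tr}A=0$ and $\|A\|\le\rho\le1/2$. Then, in operator norm and uniformly in $n$,*

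$$
\bar B=A-c\,D(A)\,A'+O(\rho^4).
$$

*Proof.* Take $\sigma=1$, and let $v=(1-c)/(1-c+c\Pi)$. Then $v=(1-c)(1-c(\Pi-1))+O(\rho^4)$. The function $\Pi-1$ is $O(\rho^2)$ and has no Fourier modes of order $0$ or $\pm1$. Hence $\int vS=(1-c)\Gamma_0+O(\rho^4)$, and $\Phi_0(v)=v+O(\rho^4)$.

By (2.2), $w=v+O(\rho^4)$. Therefore $\omega_1=O(\rho^4)$, $\omega_2=-c(1-c)D(A)+O(\rho^4)$, and $\omega_k=O(\rho^2)$ for $k\ge3$. Insert these and $Q=(1-c)^{-1}I+O(\rho^2)$ in (3.2). ∎

In a nonnegative network with a positive share of reciprocal links, one-way links thus acquire, on average, negative estimated links in the opposite direction.

## 4 Weak Networks

From now on $\Omega=\sigma^2I$. By Theorem 3.1,

$$
\|\hat A\|_n^2=\mathcal S(A)+o_P(1),\qquad \mathcal S(A):=\|\bar B-aI\|_n^2+V .
$$

Neither side depends on $\sigma$.

### 4.1 Coefficients

For $0<a<1$, let $b$ be the root in $(0,a)$ of

$$
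(1+c)\,b+\frac{1-c}b=a+\frac1a . \tag{4.1}
$$

The other root exceeds one. Put

$$
g=\frac{a-b}{1-ab},\qquad p=1-b^2,\qquad h=1+bg,\qquad u=\frac g{1+g^2},
$$

and define

$$
\Lambda_1=h^2\Big(1-\frac{u(1+b^2)}b\Big)+2hu(b-gp)+\frac{2hu}{b+g}\Big[2u^2(1+b^2)-b(g-up)-b^2g(g-b)\Big], \tag{4.2}
$$

$$
\Lambda_2=\frac{2h^2gu}{b+g}\Big[b\Big(2-4u^2+\frac{1+g^2+2bg}h\Big)-u(1+3bg-2b^2)\Big]. \tag{4.3}
$$

For $a=0$, put $b=0$, $\Lambda_1=(1-2c)/(1-c)$ and $\Lambda_2=0$.

### 4.2 Expansion

**Theorem 4.1 (Effect of a weak network).** *If $A=0$, then $\bar B=bI$ and*

$$
\mathcal S(0)=(a-b)^2+\frac{c(1-b^2)^2}{1-c-(1+c)b^2}. \tag{4.4}
$$

*Let $\|W\|\le1$ and $\operatorname{tr}W=0$, and put $\alpha=\|W\|_n^2$ and $\beta=D(W)$. For fixed $a$, uniformly in $n$ and $W$ as $\rho\to0$,*

$$
\mathcal S(\rho W)-\mathcal S(0)=\rho^2\big[\Lambda_1\alpha-\Lambda_2(\alpha-\beta)\big]+O(|\rho|^3). \tag{4.5}
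$$

*Proof.* Take $\sigma=1$, $B=aI+\rho W$, and $H=aI$ in (3.3).

*Step 1: a potential.* For a weight $v$, define

$$
\mathcal L(v;\theta,\lambda,\rho)=\frac1n\log\det\Big(\int vS+\lambda I\Big)+\theta F(v,\lambda)+\frac1c\int(v-\log v).
$$

With $M$ the minimizer in (3.3), stationarity in $v$ reads

$$
1/v=1+c\,\tau(SQ_\lambda(v))+c\theta\,\tau\big[(\zeta I-M)S(\zeta I-M)^*\big]. \tag{4.6}
$$

At $\theta=0$ this is the equation of Lemma 2.4, whose linearization has a uniformly bounded inverse. Equation (4.6) involves only integrals, normalized traces, products of bounded matrices, and inverses of uniformly invertible matrices. The implicit function theorem therefore gives a smooth solution near $(\theta,\lambda,\rho)=0$. The neighborhood and the bounds on derivatives of each order do not depend on $n$ or $W$.

Let $\mathcal L^*$ be the critical value. Stationarity gives $\partial_\theta\mathcal L^*|_{\theta=0}=F(w_\lambda,\lambda)$, so

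$$
\mathcal S(\rho W)=\partial_\lambda\partial_\theta\mathcal L^*(0,0,\rho).
$$

At $\rho=0$ all the matrices are scalar. Since $\tau(W)=0$, we have $\partial_\rho\mathcal L=0$ there for every $v$. The coefficient of $\rho^2$ in $\mathcal L^*$ can thus be computed with $v$ frozen at its value for $\rho=0$. Terms of order $\lambda^2$ do not affect the result, and we write $\equiv$ for equality up to such terms.

*Step 2: the solution at $\rho=0$.* Put $r=(\zeta-a)^{-1}$, so that $S=|r|^2I$. By (4.6), $1/(v|r|^2)$ is a positive affine function of $\operatorname{Re}\zeta$. Hence

$$
v|r|^2=\eta P_b,\qquad P_b(\zeta)=\frac{1-b^2}{|\zeta-b|^2},
$$

for some $\eta>0$ and $|b|<1$. For now, $\eta$ and $b$ are functions of $(\theta,\lambda)$. Put

$$
p=1-b^2,\qquad d=a-b,\qquad m=\frac b{1-ab},\qquad q=\frac\eta{\eta+\lambda}.
$$

The minimizer is $M=\tilde bI$ with $\tilde b=a-qd$, and (4.6) becomes

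$$
\frac{|\zeta-b|^2}{\eta p}=|\zeta-a|^2+\frac c{\eta+\lambda}+c\theta|\zeta-\tilde b|^2 .
$$

Comparing coefficients of $\zeta$, and separately integrating against $\eta P_b$, gives

$$
\frac bp\equiv\eta(a+c\theta b)+c\theta\lambda d,\qquad
1-cq\equiv\eta(p+d^2+c\theta p). \tag{4.7}
$$

For $a>0$, these equations at the origin give $\eta=b/(ap)$ and (4.1). For $a=0$ we get $b=0$. In both cases $\bar B=bI$.

Multiply the first equation in (4.7) by $p$, subtract $b$ times the second, and divide by $c(1-ab)$. The result is

$$
\eta d/c\equiv qm-\theta\lambda d(1+md). \tag{4.8}
$$

*Step 3: the coefficient of $\rho^2$.* Expand $S=|r|^2(I+\rho S_1+\rho^2S_2+\cdots)$, where

$$
S_1=rW+\bar rW',\qquad \tau(S_2)=\alpha|r|^2+\beta(r^2+\bar r^2).
$$

We use $\bar r=\zeta/(1-a\zeta)$ and the Poisson formula $\int P_bf=f(b)$ for analytic $f$. There are three contributions.

By (4.6), the terms linear in $S_2$ add up to

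$$
\frac1c\int(1-v)\,\tau(S_2)=\frac\alpha c\Big(\frac1{1-a^2}-\eta\Big)+\frac{2\beta}c\,\eta md .
$$

Next, $\int\eta P_bS_1=\eta m(W+W')$. The logarithmic determinant therefore contributes $-q^2m^2(\alpha+\beta)$.

Finally, the movement of the minimizer in $F$ contributes $-\theta\,\tau(ZZ')/(\eta+\lambda)$, where

$$
Z=\int\eta P_b(\zeta-\tilde b)S_1=\eta\big[(1+qmd)W-(1-q)md\,W'\big].
$$

Write the total as $\alpha\mathcal L_\alpha+\beta\mathcal L_\beta$. By (4.8),

$$
\mathcal L_\beta\equiv\frac{2\eta md}c-q^2m^2+2\theta\lambda\,md(1+md)\equiv(2q-q^2)m^2\equiv m^2 .
$$

Up to an additive constant,

$$
\mathcal L_\alpha+\mathcal L_\beta\equiv-\frac\eta c+\frac{2\lambda m^2}\eta-\theta\eta q(1+qmd)^2 .
$$

Thus (4.5) holds with the following derivatives at the origin:

$$
\Lambda_1=-\frac{\partial_\theta\partial_\lambda\eta}c+2\partial_\theta\frac{m^2}\eta-\partial_\lambda\big[\eta q(1+qmd)^2\big],\qquad
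\Lambda_2=\partial_\theta\partial_\lambda m^2. \tag{4.9}
$$

*Step 4: evaluation.* If $a=0$, then $m=d=0$ and

$$
\eta\equiv\frac{1-c}{1+c\theta}+\frac{c\lambda}{1-c}.
$$

Since $\eta q\equiv\eta-\lambda$, this gives $\Lambda_1=1-c/(1-c)$, $\Lambda_2=0$ and $\mathcal S(0)=c/(1-c)$.

Let $a>0$, and denote values at the origin by $b_0,\eta_0$. Introduce

$$
t_1=\lambda/\eta_0,\qquad t_2=c\theta b_0/a,\qquad y=\log(b/b_0),\qquad \ell=\log(\eta/\eta_0).
$$

From here on, all coefficients are evaluated at the origin, where

$$
a=\frac{b+g}h,\qquad d=\frac{gp}h,\qquad m=\frac{bh}p,\qquad c=\frac{gp}{(b+g)h}. \tag{4.10}
$$

Subscripts 1 and 2 denote derivatives in $t_1$ and $t_2$, so $\partial_\theta\partial_\lambda=cp\,\partial_1\partial_2$. Put $\kappa=(1+b^2)/p$. Up to terms that affect neither the first nor the mixed derivatives, (4.7) reads

$$
\kappa y+\tfrac12(\kappa^2-1)y^2=\ell+\log(1+t_2e^y+t_1t_2d/b),
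$$

$$
(1-c)e^{-\ell}+ct_1e^{-2\ell}=1-c-(\kappa-1)(e^y-1)+t_2\big(1-(\kappa-1)y\big).
$$

With $\nu=c/(1-c\kappa)=up/b$, differentiation gives

$$
y_1=\nu,\qquad y_2=-\nu,\qquad \ell_1=\kappa\nu,\qquad \ell_2=-\kappa\nu-1=-\nu/c,
$$

$$
\ell_{12}=\kappa y_{12}-(\kappa^2-1)\nu^2-\nu-d/b,
$$

$$
(1-c\kappa)\,y_{12}=(c\kappa-c+2)\nu-(\kappa-c)\nu^2+(1-c)d/b .
$$

At $A=0$, definition (2.4) gives $V=p\ell_1-2b^2y_1=p\nu$, which proves (4.4).

Substituting (4.10) in the last two equations yields

$$
y_{12}=\nu\Big[\frac{u(1+3b^2)}b+2-4u^2+\frac{1+g^2+2bg}h\Big],
$$

$$
\ell_{12}+\ell_1\ell_2=2u\Big[2b+g-up-\frac{2u^2(1+b^2)}b\Big].
$$

Put $\mu=\partial_y\log m=h/p$. Then $\partial_y\mu=\mu(\mu-1)$, $md=bg$ and $\partial_1(md)=hu(g-b)$. Hence (4.9) becomes

$$
\Lambda_1=-\frac ba(\ell_{12}+\ell_1\ell_2)+2cpm^2(2\mu y_2-\ell_2)-h^2(\ell_1-1)-2hu(gp-2b),
$$

$$
\Lambda_2=2cpm^2\mu\big[y_{12}-(3\mu-1)\nu^2\big].
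$$

Since $cpm^2=gb^2h/(b+g)$ and $2\mu y_2-\ell_2=hu(b-g)/(bg)$, these are (4.2) and (4.3). ∎

Equation (4.1) implies $b<(1-c)/(1+c)$. With $T=2n$ and no network, the average estimated own-lag coefficient is therefore asymptotically below $1/3$, however close the true coefficient is to one.

## 5 Power of the Test for Network Dependence

### 5.1 Null and alternative

The test rejects $H_0:A=0$ when $\|\hat A\|_F$ exceeds the quantile of its exact null distribution that corresponds to a fixed level in $(0,1)$. We call the test *blind* if its power tends to zero and *consistent* if its power tends to one.

The squared critical value, divided by $n$, equals $\mathcal S(0)+o(1)$. For a network of any strength, the test is therefore blind if $\limsup[\mathcal S(A)-\mathcal S(0)]<0$. It is consistent if $\liminf[\mathcal S(A)-\mathcal S(0)]>0$.

### 5.2 Weak networks

Let $A=\rho W$, with $\|W\|\le1$ and $\operatorname{tr}W=0$. Suppose that

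$$
n/T\to c_*\in(0,1),\qquad \liminf\|W\|_n>0,\qquad D(W)/\|W\|_n^2\to R\in[-1,1].
$$

Networks with bounded degrees, fixed link weights and of order $n$ links are examples. When all links have the same weight, $R$ is the limiting fraction of links that are reciprocated.

**Theorem 5.1 (Power against weak networks).** *Each conclusion below holds for every sufficiently small fixed $\rho\ne0$, chosen after $c_*$ and $\delta$.*

1. *If $c_*>1/2$, the test is blind for every $\delta\in(0,1]$. If $c_*=1/2$, it is blind for every $\delta\in(0,1)$.*
2. *If $c_*<1/2$ and $\delta=1$, the test is consistent.*
3. *If $R\le1/2$, then for every $c_*$ the test is blind for all sufficiently small $\delta$. If $R>1/2$, then for every sufficiently small $c_*$ it is consistent for all sufficiently small $\delta$.*

*Proof.* By Theorem 4.1, it suffices to find the sign of $\Lambda=\Lambda_1-(1-R)\Lambda_2$ at $c=c_*$. If $\delta=1$, then $\Lambda=(1-2c)/(1-c)$. This proves part 2 and the corresponding case of part 1.

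Now let $0<a<1$ and $c\ge1/2$, and put $x=u/b$. By (4.10), the condition $c\ge1/2$ is equivalent to

$$
x(1-3b^2)\ge1. \tag{5.1}
$$

Since $u<1/2$, this gives $b<1/3$ and $b<u<g$. Put $G=x(1+b^2)-1$.

In (4.2), drop the last two terms in the square bracket, which are negative. Replace $g$ by $u$ in $b-gp$ and in $b+g$, and use $4u^3/(b+u)\le4u^2-2ub$. We obtain

$$
\Lambda_1\le-h^2G+2hu^2(1+3b^2)<h^2\big(\tfrac{12}5u^2-G\big).
$$

The last step uses $h\ge1+b^2$ and $b<1/3$.

In (4.3) we have

$$
4u^2\le1,\qquad \frac{1+g^2+2bg}h\ge1+g^2,\qquad 1+g^2-3ug\ge2\sqrt3-3>\tfrac25 .
$$

The square bracket is therefore at least $b(7/5-x)$. Since $0\le1-R\le2$,

$$
\frac{\Lambda}{h^2u^2}<\frac{12}5+4\Big(1-\frac7{5x}\Big)_+-\frac G{u^2}. \tag{5.2}
$$

If $x\le3/2$, the first two terms on the right total at most $8/3$. By (5.1), $G\ge4b^2x=4u^2/x\ge8u^2/3$.

If $x\ge3/2$, use $G=x-1+u^2/x\ge u^2(4x-4+1/x)$. The right side of (5.2) is then at most $52/5-4x-33/(5x)$. This expression vanishes at $x=3/2$ and decreases thereafter. In both cases $\Lambda<0$, which proves part 1.

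For part 3, let $\delta\to0$ at fixed $c$. Then $b\to(1-c)/(1+c)$, $g\to1$ and $u\to1/2$. In terms of the limiting $b$,

$$
\Lambda\to\frac{1+b}{2b}\Big[R\,b(2b^2+3b-1)-(1-b+2b^2)\Big]. \tag{5.3}
$$

The bracket is affine in $R$. At $R=1/2$ it equals $(b-1)(b^2+b/2+1)$, and at $R=-1$ it equals $-(1-b)^2-4b^2-2b^3$. Both values are negative, which proves the first assertion. As $c\to0$, the bracket tends to $4R-2$, which proves the second. ∎

For symmetric networks, $R=1$, and (5.3) changes sign at $2b^3+b^2=1$. This corresponds to $T\approx4.84\,n$.

### 5.3 Networks of arbitrary strength

**Theorem 5.2 (Networks with few short cycles).** *Let $\delta=1$, $\|A\|\le K_0$, $\liminf\|A\|_n>0$, and $\tau(A^k)\to0$ for every $k\ge1$. The test is blind if*

$$
1<\lim T/n<1+\frac1{1+K_0^2}.
$$

*If $A$ is also normal, the test is blind when $1<\lim T/n<2$ and consistent when $\lim T/n>2$.*

*Proof.* Take $\sigma=1$. Proposition 3.2 gives

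$$
\mathcal S(A)-\mathcal S(0)=\|A\|_n^2-\frac c{1-c}\big(1-\tau(\Gamma_0^{-1})\big)+o(1). \tag{5.4}
$$

Since $\Gamma_0\succeq I+AA'$, we have $1-\tau(\Gamma_0^{-1})\ge\|A\|_n^2/(1+K_0^2)$. This proves the first claim. If $A$ is normal, then $\Gamma_0^{-1}=I-AA'$, and (5.4) equals $\|A\|_n^2(1-2c)/(1-c)+o(1)$. ∎

For example, a directed ring with any common link weight in $(0,1)$ has threshold exactly $T=2n$.

### 5.4 Discussion

Equation (5.4) shows the mechanism. Links add signal to $\hat A$. They also raise the variance of the regressors while leaving the shock variance unchanged, which reduces the noise spread over all $n^2$ estimates. When $T/n$ is small, the second effect is the larger one.

The data are nevertheless informative about these networks. The restricted mean squared residual satisfies

$$
\frac1{nT}\|Y-aX\|_F^2=\sigma^2+\tau(A\Gamma_0A')+o_P(1),
$$

because this quadratic form has variance $O(1/(nT))$. Since $\tau(A\Gamma_0A')\ge\sigma^2\|A\|_n^2$, it detects every alternative considered above when $\sigma$ is known.

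When $\sigma$ is unknown and $\delta=1$, one can divide by the unrestricted mean squared residual. Step 5 of Theorem 3.1, with $M=B$ in (3.3), bounds the latter by $(1-c)\sigma^2+o_P(1)$, with equality under the null. The test based on this ratio is consistent for every $c_*\in(0,1)$.

These results agree with the pattern in Table 3 of Vallarino (2026). His simulation design is not reported in full, so we do not claim to reproduce the entries. Our results concern the statistic $\|\hat A\|_F$ used in those simulations. They do not cover the autocovariance statistic or the penalized estimator that he also proposes.

## 6 Conclusion

When the dimension of a stable autoregression is a fixed fraction of the sample length, least squares is centered at the autoregression of a filtered process. One fixed-point equation and one linear equation determine its bias and risk.

A true network can then lower the norm of the estimated network. For weak networks this happens throughout $1<T/n<2$. With persistent data and little reciprocity, it also happens in much longer samples.

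The analysis leaves open the case $T\le n$, the fluctuations at the thresholds, and dynamics that are nonlinear over the range of the data.
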